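# Collapse vs Persistence: A √2 − 1 Law for the Rank of Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varre, Sagitova and Flammarion proved that label noise drives a determinant of the weights of a two-layer linear network to zero, so that at least one singular value vanishes. We determine how many vanish, how fast, and what becomes of the others. We consider whitened inputs of large dimension $p$, with output dimension and signal-to-noise ratio $o(p)$. From every initialization of large enough rank, $(\sqrt2-1+o(1))p$ singular values persist almost surely, and they follow a quarter-circle law. Beyond this threshold the singular values decay exponentially, at explicit rates. Label noise therefore removes a positive fraction of the rank, but it leaves far more than the task requires, even in scalar regression.

## 1 Introduction

Gradient noise is often credited with simplifying the weights of a network. Varre et al. [2024] made this precise for two-layer linear networks with $p$ inputs and $k$ outputs. The determinant of the Gram matrix of the weights is constant under gradient flow, and it decays exponentially once label noise is added.

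A determinant certifies the loss of one direction out of $p+k$, and it carries no information when the width is below $p+k$. Varre et al. point out both limitations. Their equation for the singular values, and their experiments in dimension five, suggest that only $k$ directions survive. They leave the behaviour of that equation open, even for isotropic scalar regression. The question we study is:

*How much of the rank does label noise remove?*

We answer it for whitened data in high dimension, at every fixed noise level and every width.

- In Section 4, we locate the limiting rank at $(\sqrt2-1)p$. We also give the decay rates above this threshold and the distribution of the singular values below it. In particular, collapse to rank $k$ fails.
- In Section 5, we explain the threshold. A stationary state of lower rank amplifies the missing directions, and no stationary state of higher rank exists.

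All proofs are in Appendix B.

## 2 Related Work

**Label noise in linear networks.** The closest work is Varre et al. [2024], whose model and block parametrization we use. Zhang et al. [2026] show that label noise SGD leaves the lazy regime in scalar regression, and they analyze the later alignment phase without noise. Stéphanovitch and Stromme [2026] prove low-rank recovery in matrix sensing through the slow-time limit of Li et al. [2022]. There the step size tends to zero in fixed dimension. We keep the noise level fixed and let time tend to infinity first.

**Collapse and balance.** Chen et al. [2023] give a local condition for an invariant set to attract SGD, and treat linear networks under a structured noise that decouples the modes. Ziyin et al. [2024] describe the equilibria that noise selects along symmetry directions. To our knowledge, no earlier work shows that label noise sustains a rank proportional to the input dimension in a network with few outputs.

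**Tools from stochastic dynamics.** Occupation measures and invasion rates come from the theory of stochastic persistence [Schreiber et al., 2011, Benaïm, 2018]. Lemma B.3 is a one-sided form of the identity between Fisher information and volume contraction in Bedrossian et al. [2022, Proposition 1.4]. Our log-determinant computations follow those of Bru [1991] for Wishart processes. The new observation is that the Cramér–Rao inequality is nearly an equality in every stationary state of this model.

## 3 Linear networks and stochastic gradient flow

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm.

**Stochastic gradient flow.** The data are $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times k}$. The weights are $W_1\in\mathbb R^{p\times l}$ and $W_2\in\mathbb R^{l\times k}$, and the predictor is $\beta=W_1W_2$. Gradient descent on $\frac12|X\beta-Y|^2$, with step size $\eta>0$ and label noise of variance $\delta>0$, is modelled by the Itô equation
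$$dW_1=dZ\,W_2^\top,\qquad dW_2=W_1^\top dZ,\qquad dZ=X^\top(Y-X\beta)\,dt+\sqrt{\eta\delta}\,X^\top dB, \tag{3.1}$$
where $B$ is a matrix Brownian motion.

Put $\Theta=[W_1^\top\mid W_2]$, with singular values $\sigma_1(t)\ge\sigma_2(t)\ge\cdots$, padded with zeros. Then $\Theta_t=\Theta_0g_t$, where the invertible matrix $g_t$ solves
$$dg=g\begin{bmatrix}0&dZ\\ dZ^\top&0\end{bmatrix},\qquad g_0=I_{p+k}.$$
The rank $m$ of $\Theta_0$ is thus preserved at finite times, and rank can be lost only in the limit.

**The determinant.** Theorem 4.2 of Varre et al. [2024] states that
$$\det(\Theta_t^\top\Theta_t)=\det(\Theta_0^\top\Theta_0)\,e^{-2\eta\delta k\operatorname{tr}(X^\top X)t}. \tag{3.2}$$

**Persistence.** We say that $\sigma_j$ *persists* if it spends a negligible fraction of time near zero:
$$\lim_{\theta\downarrow0}\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbf 1\{\sigma_j(t)\le\theta\}\,dt=0.$$

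## 4 Rank deficiency beyond the determinant

### 4.1 Evolution of the last $k$ singular values

The bottom of the spectrum obeys an elementary deterministic bound.

**Proposition 4.1.** *If $k\|X^\top X\|\le\operatorname{tr}(X^\top X)$, then, as long as the solution exists,*
$$\sigma_{p+1}(t)^2\le\|\Theta_0\|^2e^{-\eta\delta\operatorname{tr}(X^\top X)t}.$$

The hypothesis holds for all data when $k=1$, and for whitened data when $k\le p$. By comparison, (3.2) bounds only the last singular value, at $2k/(p+k)$ times this rate.

### 4.2 Evolution of the first $p$ singular values

Our main result concerns the rest of the spectrum. Define
$$\alpha_*=\sqrt2-1,\qquad \psi(x)=1-\frac1{\sqrt{1+4(x-\alpha_*)_+}},\qquad \varepsilon=\frac1p\Big(k+\frac{\|X^\top Y\|}{\eta\delta}\Big).$$

**Theorem 4.2.** *There are universal constants $c,C>0$ with the following property. Let $X^\top X=I_p$ and $\varepsilon\le c$. For every width and every initialization $\Theta_0$, of rank $m$, the following hold almost surely.*

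*(a) (Rank.) The singular value $\sigma_j$ persists if $j\le m$ and $j\le(\alpha_*-C\varepsilon^{1/2})p$. It tends to zero exponentially fast if $j\ge(\alpha_*+C\varepsilon^{1/3})p$.*

*(b) (Rates.) If $j\le m$ and $j\le(1-C\varepsilon^{1/3})p$, then*
$$\limsup_{t\to\infty}\Big|\frac{\log\sigma_j(t)^2}{\eta\delta k\,t}+\psi(j/p)\Big|\le C\varepsilon^{1/3}.$$

*(c) (Surviving spectrum.) If $m\ge\alpha_*p$, then for every $z>0$, with $C_z$ depending only on $z$,*
$$\limsup_{T\to\infty}\frac1T\int_0^T\Big(\frac1p\sum_j\frac{\sigma_j(t)^2}{\sigma_j(t)^2+z\eta\delta p}-\frac2\pi\int_0^{\sqrt{2\alpha_*}}\frac{x^2\sqrt{2\alpha_*-x^2}}{x^2+z}\,dx\Big)^2dt\le C_z\sqrt\varepsilon .$$

When the determinant in (3.2) is nonzero, part (a) raises the number of vanishing singular values from one to $(2-\sqrt2+o(1))p$ as $\varepsilon\to0$, and shows that this count is sharp. It also covers narrow networks: below the threshold, no rank is lost.

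Part (c) is a statement about Stieltjes transforms. As $\varepsilon\to0$, at most times, the empirical law of $\sigma_j/\sqrt{\eta\delta p}$, $j\le p$, is close to
$$(1-\alpha_*)\,\delta_0+\tfrac2\pi\sqrt{2\alpha_*-x^2}\;\mathbf 1_{[0,\sqrt{2\alpha_*}]}(x)\,dx .$$
The bulk of the surviving singular values thus has order $\sqrt{\eta\delta p}$, however small the initialization.

Collapse to rank $k$ already fails in moderate dimension.

**Proposition 4.3.** *Let $k=1$, $X^\top X=I_p$ and $Y=0$. If $j\le m$ and $3(j-1)<(p-1)(1-2/d)-d$ for some integer $d\ge3$, then $\sigma_j$ persists almost surely.*

For a wide network of full initial rank, $d=5$ gives at least two persistent singular values when $p\ge15$, and $d=14$ gives at least 24 when $p=100$.

**Limitations.** Theorem 4.2 concerns the continuous-time model with whitened data. Small $\varepsilon$ means that the noise dominates the signal. This holds for fixed $k$, $\eta\delta$ and $\|X^\top Y\|$ once $p$ is large, but not as $\eta\to0$ in fixed dimension. The theorem does not decide which indices inside the $o(p)$ window around the threshold persist.

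## 5 Mechanism behind the threshold

**Rescaling.** Let $X^\top X=I_p$ and $k<p$. Multiplying time by $\eta\delta$ and dividing $\Theta$ by $\sqrt{\eta\delta}$ turns (3.1) into the same system with
$$dZ=(\beta_*-\beta)\,dt+dB,\qquad \beta_*=X^\top Y/(\eta\delta),$$
where $B$ is now a $p\times k$ Brownian motion. We use these units from here on.

**Stationary states.** A *state* is an ergodic invariant probability measure $\mu$ of $\Theta$. It has a constant rank $r$. Under $\mu$, the matrix $g_t$ maps the row space of $\Theta_0$ to that of $\Theta_t$, so it acts on the quotients of $\mathbb R^{p+k}$ by these spaces.

Let $\lambda_{r+1}(\mu)\ge\lambda_{r+2}(\mu)\ge\cdots$ be the exponential growth rates of the squared singular values of this action. They describe infinitesimal new neurons. Put $\lambda_j(\mu)=0$ for $j\le r$, and $\Lambda_J=\lambda_1+\dots+\lambda_J$.

These rates control the trajectory from any initialization.

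**Proposition 5.1.** *Almost surely, every sequence $T_i\to\infty$ has a subsequence along which $T_i^{-1}\int_0^{T_i}\delta_{\Theta_t}dt$ converges weakly to a mixture $\int\mu\,\pi(d\mu)$ of states of rank at most $\min(m,p)$, and*
$$\frac{\log\sigma_j(T_i)^2}{T_i}\longrightarrow\ell_j:=\int\lambda_j(\mu)\,\pi(d\mu)\le0\qquad\text{for all }j\le\min(m,p).$$

We have no formula for the states, but their rank determines the quantities we need. Let
$$f(\alpha)=\frac{\alpha(1-\alpha)}{1+\alpha}=\alpha_*^2-\frac{(\alpha-\alpha_*)^2}{1+\alpha}. \tag{5.1}$$

**Theorem 5.2.** *Let $\varepsilon\le1/4$ and let $\mu$ be a state of rank $r=\alpha p$. With universal implied constants:*

*(i) $2\,\mathbb E_\mu|W_2|^2=pk\,(f(\alpha)+O(\varepsilon))$.*

*(ii) $\alpha\le\alpha_*+O(\varepsilon^{1/3})$.*

*(iii) For $r<J\le p$ there is $q\in[0,2]$ such that*
$$\Lambda_J(\mu)=pk\,\big(q-J/p+O(\varepsilon)\big),\qquad q^2+f(\alpha)(1+q)=J/p+O(\varepsilon).$$

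The noise amplifies new directions, while the energy $|W_2|^2$ of the existing neurons damps them. The rank settles where this energy is largest, which by (5.1) is at $\alpha_*$.

The threshold cannot be read from the linearization at the origin. There (iii) gives $\Lambda_J\approx pk(\sqrt{J/p}-J/p)$, so only about $p/4$ directions are unstable.

## 6 Conclusion

For whitened high-dimensional data with few outputs, label noise removes a fraction $2-\sqrt2$ of the directions of a wide linear network and sustains the rest. Strong signals and anisotropic data are not covered by the main theorem. It would be interesting to know how the surviving fraction changes as the signal grows.

## A Notations and standard facts

Except in B.1, we work in the setting and units of Section 5. Put $\bar p=p-k$, $b=\|\beta_*\|$ and $S=\operatorname{diag}(I_p,-I_k)$. Thus $\varepsilon=(k+b)/p\ge1/p$. Constants $K$, and constants in asymptotics in time, may depend on all parameters. Other implied constants are universal unless a subscript says otherwise.

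We use five standard facts.

**(F1)** If $N$ is a continuous local martingale on a random interval $[0,t_0)$, then $\sup_t(|N_t|-\theta\langle N\rangle_t)<\infty$ almost surely for every $\theta>0$.

**(F2)** Let $\Theta$ be stationary and ergodic. Let $\phi(\Theta_t)$ be an Itô process with bounded diffusion coefficient, whose drift is integrable or bounded below. Then the drift has mean zero and $\phi(\Theta_t)/t\to0$ almost surely. Indeed, Birkhoff's theorem gives the limit, and stationarity forces it to be zero.

**(F3)** For a continuous Markov process whose semigroup preserves bounded continuous functions, almost surely every weak limit point of the occupation measures is invariant [see Benaïm, 2018, Section 2]. This applies to non-explosive SDEs with smooth coefficients.

**(F4)** Suppose that, on an open invariant set, the noise fields of an SDE, together with their iterated brackets with each other and with the Stratonovich drift, span the tangent space. Then the laws at positive times and the invariant measures have smooth densities on this set [Hörmander, 1967].

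**(F5)** Let $h_t$ be a linear cocycle over an ergodic system, with $\sup_{t\le1}\log^+\|h_t^{\pm1}\|$ integrable. Then the growth rates of its squared singular values exist and are deterministic. Almost surely, for Lebesgue-almost every $d$-tuple of vectors, the squared volume of its image grows at the sum of the $d$ largest rates. This is Oseledets' theorem [Arnold, 1998]. We apply it to the shift of $(\Theta_t,B_{t+\cdot}-B_t)$, which is ergodic under any state.

We also use the following Itô rule. If the martingale part of $dQ$ is $w^\top dB+dB^\top w$ and $P$ is symmetric, then
$$\tfrac12\operatorname{tr}(P\,dQ\,P\,dQ)=\big[\operatorname{tr}(Pw^\top wP)+\operatorname{tr}P\,\operatorname{tr}(Pw^\top w)\big]dt. \tag{A.1}$$

## B Proofs

### B.1 Proof of Proposition 4.1

Let $H=X^\top X$ and $h=\operatorname{tr}H$. The matrix driving $g$ anticommutes with $S$, so only the Itô term remains in $d(gSg^\top)$:
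$$\frac d{dt}\,gSg^\top=\eta\delta\,g\operatorname{diag}(-kH,hI_k)\,g^\top\succeq-\eta\delta h\,gSg^\top .$$
Hence $g_tSg_t^\top\succeq e^{-\eta\delta ht}S$. On the $k$-dimensional space of vectors $x$ with $g_t^\top x\in\{0\}\times\mathbb R^k$, this gives $|g_t^\top x|^2\le e^{-\eta\delta ht}|x|^2$. The min–max principle and $\Theta_t=\Theta_0g_t$ conclude the proof. ∎

### B.2 Frames

A *$j$-frame* is a matrix $\Xi=[U^\top\mid V]\in\mathbb R^{j\times(p+k)}$ of rank $j$. We transport it by $\Xi_t=\Xi_0g_t$, that is, $dU=dZ\,V^\top$ and $dV=U^\top dZ$. As in B.1, its imbalance $\Delta=\Xi S\Xi^\top=U^\top U-VV^\top$ satisfies
$$\dot\Delta=pVV^\top-kU^\top U=-k\Delta+\bar p\,VV^\top. \tag{B.1}$$
This also holds for $\Theta$, whatever its rank, and it gives $\Delta_t\succeq e^{-kt}\Delta_0$.

Call a frame *positive* if $\Delta\succ0$. Positivity is preserved in time. For a positive frame, define
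$$u=U(U^\top U)^{-1}V,\qquad w=U\Delta^{-1}V,\qquad Q=V^\top\Delta^{-1}V .$$
These depend only on the row space. From $U^\top U=\Delta+VV^\top$ we get
$$U^\top u=V,\qquad w=u(I+Q),\qquad u^\top u=Q(I+Q)^{-1},\qquad w^\top w=Q+Q^2. \tag{B.2}$$
In particular $\|u\|\le1$ and $|\langle u,\beta_*\rangle|\le kb$. Itô's formula gives
$$d\log\det\Delta=(\bar p\operatorname{tr}Q-kj)\,dt, \tag{B.3}$$
$$d\log\det U^\top U=2\langle u,dZ\rangle+(p-j-1)|u|^2dt, \tag{B.4}$$
$$dQ=w^\top dZ+dZ^\top w+\big[(j+\operatorname{tr}Q)I+kQ-\bar pQ^2\big]dt. \tag{B.5}$$
In (B.4), the term $dU^\top dU=pVV^\top dt$ contributes $p|u|^2$, and the second derivative of $\log\det$ contributes $-(j+1)|u|^2$. In (B.5), we used $dV^\top\Delta^{-1}dV=\operatorname{tr}(\Delta^{-1}U^\top U)I\,dt$.

Let $(E_i)$ be the canonical basis of $\mathbb R^{p\times k}$. Define linear vector fields by
$$D_iU=E_iV^\top,\quad D_iV=U^\top E_i,\qquad D_0U=-\tfrac k2U,\quad D_0V=-\tfrac p2V .$$
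The generator, in Stratonovich form, is
$$\mathcal L=\tfrac12\sum_iD_i^2+\mathbf v,\qquad \mathbf v=D_0+\sum_i(\beta_*-\beta)_iD_i .$$
The fields $D_i$ are divergence-free and satisfy $D_i\Delta=0$.

Write $D\phi=\sum_i(D_i\phi)E_i$, and $\operatorname{Div}F=\sum_iD_iF_i$ for $F$ with values in $\mathbb R^{p\times k}$. Since $D\log\det U^\top U=2u$ and $D_0\log\det U^\top U=-kj$, equation (B.4) gives
$$\operatorname{Div}u=kj+(p-j-1)|u|^2. \tag{B.6}$$

### B.3 Reduction to stationary states

**Lemma B.1.** *The flow does not explode. Almost surely,*
$$|\Theta_T|^2+\int_0^T(|\Theta|^2+|\beta|^2)\,dt=O(T).$$
*Under every state, $\Delta\succeq0$ and $|\Theta|^2+|\beta|^2$ is integrable.*

*Proof.* Since $\Delta_t\succeq-\|\Delta_0\|I$,
$$|\beta|^2=\operatorname{tr}\big(W_2^\top(\Delta+W_2W_2^\top)W_2\big)\ge|W_2|^4/k-\|\Delta_0\||W_2|^2 .$$
The function $\mathcal V=|W_1|^2+\operatorname{tr}\Delta$ is at least $\frac12|\Theta|^2-K$. It satisfies
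$$d\mathcal V=\big[2\langle\beta,\beta_*-\beta\rangle+2p|W_2|^2-k|W_1|^2\big]dt+2\langle\beta,dB\rangle .$$
The drift is at most $K-|\beta|^2-|\Theta|^2$. Fact (F1) with $\theta=1/8$ gives non-explosion and the growth bound. The claims about states follow from $\Delta_t\succeq e^{-kt}\Delta_0$ and Birkhoff's theorem. ∎

The column space of $\Theta_t$ does not move, so it is deterministic under a state. Rotating the hidden layer and deleting zero neurons changes neither $\beta$ nor $g_t$. **We therefore take $l=r$ when working with a state of rank $r$.** Then $\Theta$ is an $r$-frame. Since $2W_1^\top W_1\succeq\Theta\Theta^\top\succ0$, we have $r\le p$.

The processes $\log|g_t^{\pm1}|$ and $\log\det\Theta_t\Theta_t^\top$ have bounded diffusion coefficients, and drifts bounded by $K(1+|\beta|)$. So (F5) defines the rates $\lambda_j(\mu)$, and (F2) gives $t^{-1}\log\det\Theta_t\Theta_t^\top\to0$.

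**Lemma B.2.** *Let $\mu$ be a state of rank $r$.*

*(a) If $r\ge1$, then $\mu$ has a smooth density $\rho$ on the set of $r$-frames, and $\Delta\succ0$ almost surely.*

*(b) Let $r<J\le p$. Let $\Xi_0$ be a random $J$-frame, independent of $B$, whose first $r$ rows are $\Theta_0\sim\mu$. Then $t^{-1}\log\det\Xi_t\Xi_t^\top\to\Lambda_J(\mu)$ almost surely.*

*Proof.* We check (F4) on $j$-frames whose first $r$ rows are the network, for $r\le j\le p$. Consider the combinations, with smooth coefficients, of the fields listed in (F4). They are closed under brackets. They include $D_i$ and $[\mathbf v,D_i]$, hence $[D_0,D_i]$.

The field $D_i$ is right multiplication by $\left[\begin{smallmatrix}0&E_i\\E_i^\top&0\end{smallmatrix}\right]$. Since $p\ne k$, the field $[D_0,D_i]$ is right multiplication by a nonzero multiple of $\left[\begin{smallmatrix}0&E_i\\-E_i^\top&0\end{smallmatrix}\right]$. These matrices generate the Lie algebra of traceless matrices, whose fields span the tangent space at every $j$-frame with $j<p+k$. So (F4) applies. This proves (a), because $\{\det\Delta=0\}$ is Lebesgue-null.

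For (b), (F4) shows that $\Xi_1$ has a density. Given $\Theta_1$ and the increments of $B$ after time 1, its last $J-r$ rows therefore have a conditional density. By (F5), their squared volume in the quotient grows at rate $\Lambda_J$. This squared volume equals $\det\Xi_t\Xi_t^\top/\det\Theta_t\Theta_t^\top$. ∎

**Proof of Proposition 5.1.** Fix $J\le\min(m,p)$. Let $\wedge^J\Theta$ be the matrix of $J\times J$ minors of $\Theta$, and put $\Omega_t=\wedge^J\Theta_t/|\wedge^J\Theta_t|$.

The matrix $\Omega_t$ is the normalization of $\Omega_0\wedge^Jg_t$. This formula defines a diffusion $(\Theta,\Omega)$ on the product of the weight space and a sphere, to which (F3) applies. Itô's formula gives
$$d\log|\Omega_0\wedge^Jg_t|^2=F_J(\Theta_t,\Omega_t)\,dt+dN_t,$$
where $F_J$ is continuous, $|F_J|\le K(1+|\beta|)$, and $\langle N\rangle_t\le Kt$.

By Lemma B.1, the occupation measures of $(\Theta,\Omega)$ are tight and $F_J$ is uniformly integrable under them. Along a subsequence, chosen to work for all $J$, they converge to an invariant measure $\bar\nu$, and
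$$T_i^{-1}\log|\wedge^J\Theta_{T_i}|^2\to\int F_J\,d\bar\nu .$$
The measure $\bar\nu$ is carried by the closure $\mathcal E$ of the graph of $\Theta\mapsto\wedge^J\Theta/|\wedge^J\Theta|$.

Let $\nu$ be an ergodic component of $\bar\nu$. Its $\Theta$-marginal is a state $\mu$, say of rank $r$. By Birkhoff's theorem, $\int F_J\,d\nu$ is the growth rate of $|\Omega_0\wedge^Jg_t|^2$ when $(\Theta_0,\Omega_0)\sim\nu$. We claim that it equals $\Lambda_J(\mu)$.

If $r\ge J$, then $(\Theta_0,\Omega_0)$ lies on the graph itself, and the rate is zero by stationarity.

Suppose $r<J$. On the graph, each row $\omega$ of $\Omega$ is a decomposable $J$-vector. For each row $\theta$ of $\Theta$, it satisfies
$$|\omega\wedge\theta|\le|\wedge^{J+1}\Theta|/|\wedge^J\Theta|\le K\sigma_{J+1}(\Theta).$$
Decomposability and the bound $|\omega\wedge\theta|\le K\sigma_{J+1}(\Theta)$ pass to $\mathcal E$. So each nonzero row of $\Omega_0$ represents a $J$-plane containing the row space of $\Theta_0$. Lemma B.2(b), applied to each such row, proves the claim.

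By uniqueness of the ergodic decomposition, the marginals $\mu$ have the same law $\pi$ for every $J$. Thus $\int F_J\,d\bar\nu=\int\Lambda_J\,d\pi$. The norm $|\wedge^J\Theta|$ is within a constant factor of $\sigma_1\cdots\sigma_J$, so taking differences in $J$ gives the limits $\ell_j$. They are nonpositive by Lemma B.1. The ranks are at most $m$ because this condition is closed. ∎

### B.4 Fisher information

Fix a state of rank $r\ge1$. Define its score by $s=D\rho/\rho$ on $\{\rho>0\}$. Note that $D\rho=0$ wherever $\rho=0$.

**Lemma B.3.** *We have*
$$\mathbb E|s|^2\le2p\,\big(kr+2\,\mathbb E|W_2|^2\big).$$
*Moreover, $\mathbb E\langle s,F\rangle=-\mathbb E\operatorname{Div}F$ whenever $F$ is smooth on $\{\Delta\succ0\}$, $F\in L^2(\mu)$ and $\operatorname{Div}F\in L^1(\mu)$.*

*Proof.* The Euclidean divergence of the drift is
$$\operatorname{div}\mathbf v=-pkr-\operatorname{Div}\beta=-pkr-k|W_1|^2-p|W_2|^2 .$$
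Applying (F2) to $\operatorname{tr}\Delta$ gives $k\,\mathbb E|W_1|^2=p\,\mathbb E|W_2|^2$. So the first claim amounts to $\mathbb E|s|^2\le2\,\mathbb E|\operatorname{div}\mathbf v|$.

The function $\Upsilon=(r+1)\log(1+|\Theta|^2)-\log\det\Theta\Theta^\top$ is nonnegative and has compact sublevel sets in the set of frames. Take a smooth, compactly supported $\chi$ with values in $[0,1]$ and equal to one near zero. Put $\chi_R=\chi(\Upsilon/R)$. For $R\ge1$,
$$|D\chi_R|\le K/R,\qquad|\mathcal L\chi_R|\le K(1+|\beta|)/R .$$

Let $\phi\in C_c^\infty(0,\infty)$ take values in $[0,1]$. Define $\Phi$ by $\Phi''(x)=\phi(x)/x$ and $\Phi(0)=\Phi'(0)=0$. Then $0\le\Phi(x)\le K_\phi x$ and $0\le x\Phi'(x)-\Phi(x)\le x$. From $\mathcal L^*\rho=0$ we obtain
$$\mathcal L^*\Phi(\rho)=\tfrac12\Phi''(\rho)|D\rho|^2+\big(\rho\Phi'(\rho)-\Phi(\rho)\big)\operatorname{div}\mathbf v .$$
Integrating against $\chi_R$ gives
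$$\tfrac12\,\mathbb E\big[\chi_R\,\phi(\rho)|s|^2\big]\le\mathbb E|\operatorname{div}\mathbf v|+K_\phi\,\mathbb E|\mathcal L\chi_R| .$$
Let $R\to\infty$, and then let $\phi\uparrow1$.

For the second claim, integrate by parts with the field $\chi_R\tilde\chi(\Delta)F$, where $\tilde\chi$ is a compactly supported cutoff in the positive definite cone. Since $D_i\Delta=0$, no derivative of $\tilde\chi$ appears. Dominated convergence removes both cutoffs. ∎

### B.5 Proof of Theorem 5.2

The inequalities (B.7)–(B.12) below hold for all $k<p$. We use $\varepsilon\le1/4$ only to simplify them. Parts (i) and (ii) are trivial for $r=0$.

**Subnetworks.** Let $1\le j\le r$. Let $A$ be a uniformly distributed $r\times j$ matrix with orthonormal columns, independent of the process. Then $A^\top\Theta$ is a positive frame. Write $u_A,Q_A$ for its quantities and $u,Q$ for those of $\Theta$. Put $\tau_j=\mathbb E|u_A|^2$, so that $\tau_r=\mathbb E|u|^2$.

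Applying (F2) to (B.3) and (B.4) for each fixed $A$, and then averaging, gives
$$\mathbb E\operatorname{tr}Q_A=kj/\bar p,\qquad (p-j-1)\tau_j=2\,\mathbb E\langle u_A,\beta-\beta_*\rangle .$$

Since $W_2=W_1^\top u$, we have $\beta=W_1W_1^\top u$ and $u_A=P_Au$, where $P_A$ is the orthogonal projection onto the range of $W_1A$. The law of $A$ is invariant under reflecting any right singular vector of $W_1$. Hence the average of $P_A$ over $A$ commutes with $W_1W_1^\top$. As this average lies between $0$ and $I$, the average of $\langle u_A,\beta\rangle$ is at most $\langle u,\beta\rangle=|W_2|^2$. Therefore
$$(p-j-1)\tau_j-2kb\ \le\ 2\,\mathbb E|W_2|^2\ \le\ (p-r-1)\tau_r+2kb. \tag{B.7}$$

The map $x\mapsto x/(1+x)$ is increasing, concave and 1-Lipschitz on $[0,\infty)$. Also $u_A^\top u_A\preceq u^\top u$, so the eigenvalues of these two matrices are ordered. By (B.2) and Jensen's inequality,
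$$\tau_r\le\frac{kr}{\bar p+r},\qquad \mathbb E|u-u_A|^2=\tau_r-\tau_j\le\frac{k(r-j)}{\bar p}. \tag{B.8}$$

**Proof of (i).** By Lemma B.3, (B.6) and $\langle u,u_A\rangle=|u_A|^2$,
$$e_j:=\mathbb E\langle s+2pu,u_A\rangle=(p+j+1)\tau_j-kj .$$
Put $y=-\mathbb E\langle s,u\rangle=kr+(p-r-1)\tau_r$. Lemma B.3 and (B.7) give $\mathbb E|s|^2\le2p(y+2kb)$. Hence
$$0\le\mathbb E|s+2pu|^2\le2p(y+2kb)-4py+4p^2\tau_r=2p(e_r+2kb).$$
On the other hand, (B.8) gives $e_r\le k(k+1)\le2k^2$. We conclude that
$$|e_r|\le2pk\varepsilon,\qquad \mathbb E|s+2pu|^2\le4p^2k\varepsilon. \tag{B.9}$$
The score is thus close to $-2pu$, which is the near-equality in the Cramér–Rao inequality mentioned in Section 2.

By the definition of $e_j$,
$$(p-j-1)\tau_j=pk\big(f(j/p)+O(\varepsilon)\big)+O(|e_j|).$$
Taking $j=r$ in (B.7) proves (i).

**Proof of (ii).** Assume $\alpha>\alpha_*$ and take $j=\lceil\alpha_*p\rceil\le r$. By (B.8), (B.9) and Cauchy–Schwarz,
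$$|e_j-e_r|\le2pk\sqrt{\varepsilon(r-j)/\bar p}. \tag{B.10}$$
The left inequality in (B.7), together with (i), gives
$$f(\alpha_*)\le f(\alpha)+O\big(\varepsilon+\sqrt{\varepsilon(\alpha-\alpha_*)}\big).$$
By (5.1), this forces $\alpha-\alpha_*=O(\varepsilon^{1/3})$.

**Proof of (iii).** Put $d=J-r$. Let $\Theta_0\sim\mu$, and now write $u^0,w^0,Q^0$ for the quantities of $\Theta$ (all zero if $r=0$).

*Choice of frame.* The form $S$ has positive index $p$ and is positive definite on the row space of $\Theta_0$. We can therefore append $d$ rows, $S$-orthogonal to this space, and obtain a positive $J$-frame $\Xi_0$. The $S$-orthogonal complement contains $(u^0x,x)$ for every $x\in\mathbb R^k$. If $d\ge k$, a small perturbation thus makes the $V$-block of the new rows have rank $k$. We make these choices measurably in $\Theta_0$.

Let $u,w,Q$ be the quantities of $\Xi_t$, and put $w'=w-w^0$ and $Q'=Q-Q^0$. At each time, row operations make the last $d$ rows $S$-orthogonal to the first $r$. Then $\Delta$ is block diagonal, and $w',Q'$ are the quantities of those $d$ rows. Hence
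$$Q'\succeq0,\qquad w'^\top w'=Q'+Q'^2,$$
and $Q'\succ0$ at time zero if $d\ge k$.

The first $r$ rows of $U^\top u=V$ read $W_1^\top u=W_2$. The same holds for $u^0$, so (B.2) gives
$$u^\top\beta=W_2^\top W_2,\qquad w'^\top\beta=Q'W_2^\top W_2 .$$

*Definition of $q$.* We have $U^\top U\preceq\Xi\Xi^\top\preceq2U^\top U$. By Lemma B.2(b), $T^{-1}\log\det U_T^\top U_T\to\Lambda_J$. Moreover,
$$\det U^\top U=\det\Delta\,\det(I+Q).$$
By (B.3), the time averages of $\operatorname{tr}Q$ are therefore bounded. So there are random times $T_i\to\infty$ at which $\operatorname{tr}Q$ stays bounded. Along them, the time average of $\operatorname{tr}Q$ tends to $kq$, where $q$ is defined by
$$\Lambda_J=k(\bar pq-J).$$
The time average of $\operatorname{tr}Q'$ tends to $k(q-r/\bar p)$, so $q\ge r/\bar p$.

*Upper bound.* Average (B.4) over $[0,T_i]$ and apply Jensen's inequality to $|u|^2=\operatorname{tr}Q(I+Q)^{-1}$. This gives
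$$\bar pq-J\le(p-J)\frac q{1+q}-\frac2k\,\mathbb E|W_2|^2+2b. \tag{B.11}$$

*Lower bound.* We claim that
$$d':=d-k-1-b\le\Big(q-\frac r{\bar p}\Big)\Big(\bar pq+r+\frac2k\,\mathbb E|W_2|^2+2b\Big). \tag{B.12}$$
We may assume $d'>0$. Subtract the equations (B.5) for $\Xi$ and $\Theta$, and use (A.1). As long as $Q'\succ0$,
$$\begin{aligned}d\log\det Q'={}&\big[(d-k-1)\operatorname{tr}Q'^{-1}+k^2-k-\bar p\operatorname{tr}(Q+Q^0)-2|W_2|^2\big]dt\\&+2\langle w'Q'^{-1},\beta_*dt+dB\rangle .\end{aligned}$$
Here $|w'Q'^{-1}|^2=\operatorname{tr}Q'^{-1}+k$, so $2|\langle w'Q'^{-1},\beta_*\rangle|\le b(\operatorname{tr}Q'^{-1}+2k)$.

By (F1), for each $\theta\in(0,d')$ there is a finite random constant $K_\theta$ such that
$$\log\det Q'_T\ge-K_\theta+\int_0^T\big[(d'-\theta)\operatorname{tr}Q'^{-1}-\bar p\operatorname{tr}(Q+Q^0)-2|W_2|^2-2kb-\theta k\big]dt .$$
This first shows that $Q'$ never becomes singular. At the times $T_i$ the left side is bounded above, so
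$$(d'-\theta)\limsup_i\frac1{T_i}\int_0^{T_i}\operatorname{tr}Q'^{-1}dt\le k(\bar pq+r+2b+\theta)+2\,\mathbb E|W_2|^2 .$$
By Cauchy–Schwarz, the time averages of $\operatorname{tr}Q'$ and $\operatorname{tr}Q'^{-1}$ have product at least $k^2$. Letting $\theta\to0$ proves (B.12).

*The bounds match.* Inequality (B.11) gives $q\le(p+2b)/\bar p\le2$. Insert (i) in (B.11) and multiply by $(1+q)/p$ to get
$$q^2+f(\alpha)(1+q)\le J/p+O(\varepsilon).$$
Inserting (i) in (B.12) gives
$$J/p\le\alpha+(q-\alpha)(q+\alpha+f(\alpha))+O(\varepsilon)=q^2+f(\alpha)(1+q)+O(\varepsilon),$$
where we used $\alpha-\alpha^2=(1+\alpha)f(\alpha)$. ∎

### B.6 Proof of Theorem 4.2(a), (b) and of Proposition 4.3

Let $\pi$ and $(\ell_j)$ be any limit given by Proposition 5.1.

**A criterion for persistence.** Let $j\le\min(m,p)$, and suppose that every state of rank $r<j$ has $\lambda_{r+1}>0$. Let $r$ be the smallest rank charged by $\pi$. States of higher rank have $\lambda_{r+1}=0$, so $r<j$ would give $\ell_{r+1}>0$, which is impossible.

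Hence no limit of the occupation measures charges $\{\sigma_j=0\}$. By tightness and the portmanteau theorem, $\sigma_j$ persists.

Since $\lambda_{r+1}\ge\lambda_{r+2}\ge\cdots$, the hypothesis holds as soon as each state of rank $r<j$ has $\Lambda_J>0$ for some $J>r$.

**Proposition 4.3.** Here $k=1$ and $b=0$, so (B.7) and (B.8) give $2\,\mathbb E|W_2|^2\le r$. Let $r<j$ and $J=r+d$. The hypothesis ensures $J\le p$. If $\Lambda_J\le0$, then $q\le J/\bar p$, and (B.12) gives
$$(p-1)(d-2)\le d(d+3r).$$
This contradicts the hypothesis, so the criterion applies. ∎

**Persistence in Theorem 4.2.** Put $H_\alpha(q)=q^2+f(\alpha)(1+q)$. This function is increasing on $[0,2]$, with slope at most 5. For $\alpha<\alpha_*$, (5.1) gives
$$H_\alpha(\alpha_*)\le\alpha_*-(\alpha_*-\alpha)^2 .$$
Apply Theorem 5.2(iii) with $J=\lceil\alpha_*p\rceil$. If $\alpha\le\alpha_*-C_0\sqrt\varepsilon$ with $C_0$ large enough, then $q-\alpha_*\ge(\alpha_*-\alpha)^2/10$ and $\Lambda_J>0$. The criterion gives the first half of (a).

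**Rates.** If $m\le(\alpha_*-C_0\sqrt\varepsilon)p$, the same argument shows that $\pi$ charges only rank $m$. Then $\ell_j=0$ for all $j\le m$, and (b) holds.

Otherwise, the argument and Theorem 5.2(ii) show that $\pi$-almost every state satisfies
$$\alpha=\alpha_*+O(\varepsilon^{1/3}),\qquad f(\alpha)=\alpha_*^2+O(\varepsilon^{2/3}). \tag{B.13}$$
Let $\Psi(\gamma)=\frac14\big(\sqrt{1+4(\gamma-\alpha_*)_+}-1\big)^2$, so that $\Psi'=\psi$. We claim that such states satisfy
$$\Lambda_J=-pk\big(\Psi(J/p)+O(\varepsilon^{2/3})\big),\qquad 0\le J\le p. \tag{B.14}$$

For $J\le r$, this follows from $\Lambda_J=0$ and (B.13).

For $J>r$, put $x=q-\alpha_*$. Since $H_{\alpha_*}(q)=q+x^2$, Theorem 5.2(iii) gives
$$x+x^2=J/p-\alpha_*+O(\varepsilon^{2/3}),\qquad \Lambda_J=-pk\big(x^2+O(\varepsilon^{2/3})\big).$$
The slope of $x+x^2$ on $x\ge-\alpha_*$ is at least $1-2\alpha_*>0$. If $J/p\ge\alpha_*$, inverting this function gives (B.14). If $\alpha<J/p<\alpha_*$, it gives $x=O(\varepsilon^{1/3})$, and (B.14) holds again.

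Now let $d=\lceil\varepsilon^{1/3}p\rceil$. The $\ell_j$ are nonincreasing and $\psi$ is 2-Lipschitz. For $d\le j\le\min(m,p)$, (B.14) therefore gives
$$\ell_j\le\frac1d\int(\Lambda_j-\Lambda_{j-d})\,d\pi\le-k\big(\psi(j/p)-O(\varepsilon^{1/3})\big). \tag{B.15}$$
For $j<d$, the final bound follows from $\ell_j\le0$.

Conversely, let $j\le p-d$. A state with $r\ge j$ has $\lambda_j=0\ge-k\psi(j/p)$. A state with $r<j$ has
$$\lambda_j\ge\frac{\Lambda_{j+d}-\Lambda_j}d\ge-k\big(\psi(j/p)+O(\varepsilon^{1/3})\big).$$
Integrating against $\pi$ gives the matching lower bound on $\ell_j$. The sequence $T_i$ was arbitrary, so (b) follows.

Finally, take $C$ large and then $c$ small. The right side of (B.15) is then negative for $j\ge(\alpha_*+C\varepsilon^{1/3})p$. Indices $j>p$ are covered by Proposition 4.1, and $\sigma_j=0$ for $j>m$. This completes (a). ∎

### B.7 Proof of Theorem 4.2(c)

The quarter-circle integral in the statement equals $G_-$, where
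$$G_\pm=\alpha_*+z\pm\sqrt{z^2+2\alpha_*z}$$
are the roots of $(G-\alpha_*)^2=2zG$.

Fix a state satisfying (B.13). Let $\Delta,u,w,Q$ refer to $\Theta$. For $\zeta\in\{0,z\}$, put
$$R_\zeta=(\Delta+p\zeta I)^{-1},\qquad G_\zeta=\tfrac1p\operatorname{tr}(\Delta R_\zeta),\qquad Q_\zeta=W_2^\top R_\zeta W_2,\qquad w_\zeta=W_1R_\zeta W_2 .$$
Thus $G_0=\alpha$, $0\le G_z\le\alpha$ and $Q_\zeta\preceq Q$.

The matrix $\Theta\Theta^\top-\Delta$ is positive semidefinite of rank at most $k$. By interlacing, the normalized sum in (c) differs from $G_z$ by at most $k/p$. That sum is a bounded continuous function of $\Theta$. By Proposition 5.1, it suffices to prove
$$\mathbb E(G_z-G_-)^2=O_z(\sqrt\varepsilon).$$
We may assume that $\varepsilon$ is so small that $\alpha\le\alpha_*+z$, since otherwise the bound is trivial.

**A second moment.** We have $\langle w,\beta\rangle=\operatorname{tr}\big((I+Q)W_2^\top W_2\big)\ge0$ and $2\langle w,\beta_*\rangle\le b(k+|w|^2)$. By (B.5), the drift of $\operatorname{tr}Q$ is at most
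$$k(r+b)+(2k+b)\operatorname{tr}Q-(\bar p-b)\operatorname{tr}Q^2 .$$
Its martingale part has bracket $4\int\operatorname{tr}(Q+Q^2)dt$. Since $\operatorname{tr}Q\ge0$ and $\mathbb E\operatorname{tr}Q=kr/\bar p$, (F1) and Birkhoff's theorem give $\mathbb E\operatorname{tr}Q^2=O(k)$.

**Two integrations by parts.** Direct computation gives
$$w_\zeta^\top u=Q_\zeta,\qquad w_\zeta^\top w_\zeta\preceq Q_\zeta+Q_\zeta^2,\qquad w_\zeta^\top\beta=(I+Q_\zeta)W_2^\top W_2-p\zeta Q_\zeta,$$
$$D_iQ_\zeta=w_\zeta^\top E_i+E_i^\top w_\zeta,\qquad \tfrac12\sum_iD_i^2Q_\zeta=(pG_\zeta+\operatorname{tr}Q_\zeta)I+pQ_\zeta .$$
Let $L_\zeta=\log\det(I+Q_\zeta)$, so that $|DL_\zeta|^2\le4k$. For $Q_\zeta$ and $P=(I+Q_\zeta)^{-1}$, the bracket in (A.1) is at most $k+k\operatorname{tr}Q$.

Let $h$ be a bounded smooth function of $\Delta$. Apply Lemma B.3 to $F=\frac h2D\operatorname{tr}Q_\zeta$ and to $F=\frac h2DL_\zeta$. With $a=0$ and $a=1$ respectively, we get
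$$\mathbb E\langle s+2pu,F\rangle=p\,\mathbb E\big[h\operatorname{tr}\big((I+Q_\zeta)^{-a}(Q_\zeta-G_\zeta I)\big)\big]+O(k^2\sup|h|).$$
Both fields have $L^2$ norm $O(\sqrt k\sup|h|)$. Hence (B.9) gives
$$\mathbb E\big[h\operatorname{tr}\big((I+Q_\zeta)^{-a}(Q_\zeta-G_\zeta I)\big)\big]=O(k\sqrt\varepsilon\sup|h|),\qquad a=0,1. \tag{B.16}$$

**Stationarity.** As in (B.5),
$$dQ_\zeta=w_\zeta^\top dZ+dZ^\top w_\zeta+\big[(pG_\zeta+\operatorname{tr}Q_\zeta)I+kW_2^\top R_\zeta\Delta R_\zeta W_2-\bar pQ_\zeta^2\big]dt .$$
Therefore
$$\mathcal LL_\zeta=-2|W_2|^2+p\operatorname{tr}\big[(I+Q_\zeta)^{-1}(2\zeta Q_\zeta+G_\zeta I-Q_\zeta^2)\big]+O\big(p\varepsilon(k+\operatorname{tr}Q)\big).$$

Take $h=G_z-G_-$. By (B.1), $h$ is differentiable in time, and $|\dot h|=z|\operatorname{tr}(R_z^2\dot\Delta)|\le k+\operatorname{tr}Q$. Since $0\le L_\zeta\le\operatorname{tr}Q$, fact (F2) applied to $hL_\zeta$ gives
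$$\mathbb E[h\,\mathcal LL_\zeta]=-\mathbb E[\dot hL_\zeta]=O(k^2).$$

Put $\varphi_\zeta(G)=G(1+2\zeta-G)/(1+G)$. We apply the identity
$$\frac{2\zeta x+G-x^2}{1+x}=\varphi_\zeta(G)-(x-G)+\frac{1+2\zeta-G}{1+G}\cdot\frac{x-G}{1+x}$$
to the eigenvalues of $Q_\zeta$, with $G=G_\zeta$. The last two terms are controlled by (B.16), so
$$pk\,\mathbb E[h\,\varphi_\zeta(G_\zeta)]=2\,\mathbb E\big[h|W_2|^2\big]+O_z(pk\sqrt\varepsilon).$$
Subtract the case $\zeta=0$ from the case $\zeta=z$. Since $\varphi_0(G_0)=f(\alpha)$, (B.13) gives
$$\mathbb E\big[(G_z-G_-)(\varphi_z(G_z)-\alpha_*^2)\big]=O_z(\sqrt\varepsilon).$$
Finally,
$$\varphi_z(G)-\alpha_*^2=\frac{(G-G_-)(G_+-G)}{1+G},\qquad G_+-G_z\ge\alpha_*+2z-\alpha\ge z .$$
The last expectation is thus at least $\frac z2\,\mathbb E(G_z-G_-)^2$, which proves (c). ∎
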